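\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}

\title{Worst-Case Degree of Lyapunov Functions for Parameterized
Interconnected Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies how complicated the parameter dependence of a quadratic
Lyapunov function must be for a polytopic system with norm-bounded
interconnections. Consider $N$ subsystems of bounded size, each with a bounded
number of neighbours, under a given decentralized feedback. Suppose that the
reliable guaranteed cost LMI is feasible with margin $\eps$ at each parameter
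value. We prove that it has a rational solution of degree
$2^{O(N)}\log^2(1/\eps)$, whatever the number of vertices of the polytope.
Conversely, for large $N$ and $\eps$ exponentially small in $N$, we construct
such systems with two vertices for which every polynomial or rational
quadratic Lyapunov function has degree $2^{\Omega(N)}\log^2(1/\eps)$ in the
parameter. The upper bound follows from a theorem on general LMIs with affine
parameter dependence.
\end{abstract}

\section{Introduction}

Parameter-dependent Lyapunov functions are the usual remedy for the
conservatism of quadratic stability when the uncertain parameters are constant.
Pujol, Rodellar and Rossell \cite{PRR} brought them into the reliable
guaranteed cost control of interconnected systems. They attach to each
subsystem a Lyapunov matrix that is affine in the parameter, and they search
for it by linear matrix inequalities (LMI). Their setting raises a basic
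question. How rich must the dependence be in order to certify everything that
can be certified one parameter value at a time, and how does the answer scale
with the network?

For a single Lyapunov inequality the answer is reassuring. Affine dependence
can fail \cite{EH}, but a degree that is polynomial in the dimensions always
suffices, however close the system is to instability \cite{CGTV,HAPL}. For
general strict LMIs, Bliman \cite{Bli} proved that pointwise feasibility on a
compact set gives a polynomial solution; see also \cite{Gus,OP}. These existence
theorems rest on polynomial approximation and state no degree bound. A direct
quantitative version of the argument costs a power of the inverse feasibility
margin. Unbounded degrees are known for switched systems \cite{MBC,AJ}, but
there the degree refers to the state. We know of no published bounds of
matching order for the degree in the parameters when the interconnections are
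uncertain.

The paper has two aims. The first is an upper bound. We show that a homogeneous
LMI of dimension $\mu$, affine in the parameters and with margin $\eps$, has a
polynomial solution of degree $C^{\mu}\log^2(1/\eps)$, independently of the
number of parameters (Theorem~\ref{t:lmi}). The second is to show that both
factors are needed, simultaneously, for the stability of systems of the type
considered in \cite{PRR}. This happens with one scalar parameter and subsystems
of bounded size, for large networks and exponentially small margins
(Theorem~\ref{t:stab}). The lower bound applies to all quadratic Lyapunov
functions, separable or not, and does not depend on how they are computed. In
this range the worst-case degree for the reliable guaranteed cost problem with
$N$ subsystems is therefore
\[
2^{\Theta(N)}\log^2(1/\eps)
\]
(Theorem~\ref{t:main}).

Several ingredients are classical. The exponent two comes from Newman's work on
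the rational approximation of $|x|$ \cite{New}, and we use both his product and
his logarithmic integral. Deforming a polynomial system by pure powers belongs
to the critical point method \cite{BPR}. Parametric linear programs with
exponentially many breakpoints go back to Murty \cite{Mur}; ours uses the
expansion of a parabola in tent maps, as in \cite{Yar}. The convexity argument
for a lossless S-procedure follows the pattern of \cite{MT}; see \cite{CS} for
positive systems. The new steps are the approximation of all solutions of a
polynomial system by a short list of rational maps, the merging of that list
into one solution of the LMI, and a network whose Lyapunov functions are forced
to solve a parametric linear program.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm
and $I$ for the identity matrix. The letters $c$ and $C$ denote positive absolute
constants, which may change from line to line, and $C_\beta$ depends only on
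$\beta$. Auxiliary symbols are local to the proof in which they appear.

\section{Problem statement}

Following \cite{PRR}, consider the $N$ coupled subsystems
\begin{equation}\label{sys}
\dot x_i=A_i(\alpha)x_i+B_i(\alpha)u_i^F+\sum_{j\ne i}G_{ij}\,g_{ij}(t,x_j),
\qquad i=1,\dots,N,
\end{equation}
with state $x_i\in\R^{n_i}$, delivered control $u_i^F\in\R^{s_i}$ and unknown
interconnection terms $g_{ij}\in\R^{l_i}$.

\medskip\noindent\textit{Uncertain model}

The constant parameter $\alpha$ lies in
$\Pi=\{\alpha\in\R^L:\alpha_k\ge0,\ \sum_k\alpha_k=1\}$, and
$A_i(\alpha)=\sum_k\alpha_kA_{ik}$, $B_i(\alpha)=\sum_k\alpha_kB_{ik}$.

\medskip\noindent\textit{Interconnection assumptions}

\begin{assum}\label{a:1}
The admissible interconnections are those with $|g_{ij}|\le|W_{ij}x_j|$, where
the matrices $W_{ij}$, like $G_{ij}$, are constant.
\end{assum}

There is a \emph{link} from $j$ to $i$ if $G_{ij}\ne0$ and $W_{ij}\ne0$. Sums
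over pairs of subsystems run over links only.

\begin{assum}\label{a:2}
The system has local size at most $\beta$. That is, $n_i,s_i,l_i\le\beta$, and
each subsystem has at most $\beta$ incoming and $\beta$ outgoing links.
\end{assum}

Unlike \cite{PRR}, we do not require $\sum_jW_{ji}^TW_{ji}$ to be invertible.

\medskip\noindent\textit{Cost function}

For given $Q_i,R_i>0$, the cost is
$J=\sum_i\int_0^\infty\big(x_i^TQ_ix_i+(u_i^F)^TR_iu_i^F\big)\,dt$.

\medskip\noindent\textit{Failure model}

The commanded controls are $u_i=K_ix_i$, with given gains. The actuators deliver
$u_i^F=\Lambda_iK_ix_i+\phi_i$. Here $\Lambda_i$ and $\Gamma_i$ are given
nonnegative diagonal matrices, and each entry of $\phi_i$ is bounded in modulus
by the corresponding entry of $\Gamma_iK_ix_i$.

\medskip\noindent\textit{Objective (degree of a certificate)}

For matrices $X_i>0$, diagonal matrices $S_i>0$ and numbers $\tau_{ij}>0$, let
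$M_i(\alpha)$ be the matrix of the following quadratic form in
$(x_i,(g_{ij})_j,\phi_i)$:
\begin{align*}
&2x_i^TX_i\Big(A_i(\alpha)x_i+B_i(\alpha)u_i^F+\sum_jG_{ij}g_{ij}\Big)
+x_i^TQ_ix_i+(u_i^F)^TR_iu_i^F\\
&\quad+\sum_j\tau_{ji}|W_{ji}x_i|^2-\sum_j\tau_{ij}|g_{ij}|^2
+(\Gamma_iK_ix_i)^TS_i(\Gamma_iK_ix_i)-\phi_i^TS_i\phi_i .
\end{align*}
The reliable guaranteed cost LMI is
\begin{equation}\label{lmi}
M_i(\alpha)<0,\qquad i=1,\dots,N.
\end{equation}
The inequality used in \cite{PRR} is the case $\tau_{ij}=1$, $S_i=I$. When the
forms are added, the multiplier terms have a nonnegative sum for all admissible
interconnections and failures. Hence (\ref{lmi}) implies exponential stability
and $J\le\sum_ix_i(0)^TX_ix_i(0)$.

\begin{defn}\label{d:margin}
Let $0<\eps\le1/2$. The system has \emph{margin $\eps$} if all its data matrices
have norm at most $1/\eps$ and, for each $\alpha\in\Pi$ separately, there is a
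solution of (\ref{lmi}) with
\[
\eps I\le X_i\le I/\eps,\quad \eps I\le S_i\le I/\eps,\quad
\eps\le\tau_{ij}\le1/\eps,\quad M_i(\alpha)\le-\eps I .
\]
\end{defn}

\begin{defn}
A collection of functions on $\Pi$ has \emph{degree at most $d$} if its members
are quotients of polynomials of degree at most $d$, with a common denominator
that is positive on $\Pi$. A \emph{certificate} is a collection
$X_i(\alpha),S_i(\alpha),\tau_{ij}(\alpha)>0$ satisfying (\ref{lmi}) on all of
$\Pi$.
\end{defn}

The objective is to estimate $D_\beta(N,\eps)$, the least $d$ such that every
system with $N$ subsystems, local size at most $\beta$, margin $\eps$ and any
number $L$ of vertices has a certificate of degree at most $d$.

\section{Main results}

\subsection{Instrumental tools}

Lemmas \ref{l:sign}--\ref{l:sym} serve the upper bound, and Lemmas \ref{l:saw}
and \ref{l:lp} the lower bound. The first is Newman's construction, stated for
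a sector.

\begin{lem}[Sign approximation]\label{l:sign}
Let $B\ge2$, $0<\vartheta\le1$ and $0<\gamma\le1/2$. There is a polynomial $q$
of degree at most $C\vartheta^{-1}\log B\,\log(1/\gamma)$ with the following
property. If $1/B\le|w|\le B$ and $|\re w|\ge\vartheta|w|$, then
$q(w)+q(-w)\ne0$, and
\[
s(w)=\frac{q(w)}{q(w)+q(-w)}
\]
is within $\gamma$ of $1$ when $\re w>0$, and within $\gamma$ of $0$ when
$\re w<0$.
\end{lem}

\begin{proof}
Take $q(w)=\prod_{|j|\le\lceil\log_2B\rceil}(w+2^j)^k$, and let $\re w>0$.
Every factor of $q(-w)/q(w)$ has modulus at most one. For the node $\xi=2^j$
with $\xi\le|w|<2\xi$,
\[
\frac{|w-\xi|^2}{|w+\xi|^2}=1-\frac{4\xi\re w}{|w+\xi|^2}\le1-\frac{8\vartheta}9 .
\]
So $|q(-w)/q(w)|\le\gamma/2$ for $k=\lceil3\vartheta^{-1}\log(2/\gamma)\rceil$,
and $|s(w)-1|\le\gamma$. The other case follows from $s(-w)=1-s(w)$.
\end{proof}

A symmetric function of several points cannot single out one of them
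continuously. The next lemma shows that a short list of symmetric rational
functions can nevertheless approximate each of them.

\begin{lem}[List approximation]\label{l:list}
Let $\mu\ge1$, $m\ge2$ and $p=(\mu m^2+1)(m^2+1)m^3$. For every $R\ge2$ there
are polynomial maps
\[
U_l:(\C^\mu)^m\to\C^\mu,\qquad D_l:(\C^\mu)^m\to\C,\qquad l=1,\dots,p,
\]
symmetric in their $m$ arguments and of degree at most $(\mu m)^C\log^2R$, with
the following property. If $|z_1|,\dots,|z_m|\le R$, then for each index $a$
there is an $l$ such that, at $(z_1,\dots,z_m)$,
\[
D_l\ne0,\qquad|U_l/D_l-z_a|\le1/R .
\]
\end{lem}

\begin{proof}
Put $H=\mu(\mu m^2+1)^\mu$ and $h_0=\big(2RHm^2(m^2+1)\big)^{-1}$. We consider
the linear forms $\ell(v)=e^{\mathrm i\varphi}\sum_{j=0}^{\mu-1}t^jv^{(j)}$ on
$\C^\mu$ and the shifts $h$ given by
\[
t\in\{0,\dots,\mu m^2\},\qquad
\varphi\in\frac{\pi}{m^2}\{0,\dots,m^2-1\},\qquad
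h\in h_0\{1,\dots,m^2+1\}.
\]
All these forms satisfy $|\ell(v)|\le H|v|$.

\emph{A good choice exists.} Fix the points. By Lagrange interpolation, a
nonzero $v$ has $|\ell(v)|<|v|/H$ for at most $\mu-1$ values of $t$. So some $t$
gives $|u_{ab}|\ge|z_a-z_b|/H$ for all $a,b$, where $u_{ab}=\ell(z_a-z_b)$. A
nonzero $u_{ab}$ makes an angle less than $\pi/(2m^2)$ with the imaginary axis
for at most one $\varphi$. So some $\varphi$ gives
\begin{equation}\label{sep}
|\re u_{ab}|\ge\frac{|u_{ab}|}{m^2}\ge\frac{|z_a-z_b|}{Hm^2}
\qquad\text{for all }a,b.
\end{equation}
Put $w_{ab}=u_{ab}+h$. Each pair has $|\re w_{ab}|<h_0/2$ for at most one $h$,
so some $h$ gives $|\re w_{ab}|\ge h_0/2$ for all pairs. Then
$|\re u_{ab}|\le(2m^2+3)|\re w_{ab}|$, and (\ref{sep}) yields
\begin{equation}\label{sector}
|\re w_{ab}|\ge\frac{|w_{ab}|}{3m^4},\qquad \frac{h_0}2\le|w_{ab}|\le2HR+1 .
\end{equation}

\emph{Ranks.} For a good choice, let $r_a\in\{1,\dots,m\}$ be the size of the
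set $\{b:\re w_{ab}>0\}$. These sets are nested, and the set of $a$ contains
$a$. If $r_a=r_b$, the two sets coincide, so $|\re u_{ab}|<h$. By (\ref{sep}),
\begin{equation}\label{rank}
r_a=r_b\quad\Longrightarrow\quad|z_a-z_b|\le\frac1{2R}.
\end{equation}

\emph{The list.} Take $s$ from Lemma~\ref{l:sign} for the region
(\ref{sector}) and $\gamma=(8R^2m^{m+2})^{-1}$. Its degree is at most
$(\mu m)^C\log^2R$. Put $\tilde r_a=\sum_bs(w_{ab})$. Let
$\lambda_1,\dots,\lambda_m$ be the Lagrange basis polynomials for the nodes
$1,\dots,m$. For each $l=(t,\varphi,h,j)$ with $1\le j\le m$, define
\[
U_l=\Delta\sum_b\lambda_j(\tilde r_b)z_b,\qquad
D_l=\Delta\sum_b\lambda_j(\tilde r_b),
\]
where $\Delta=\prod_{a,b}\big(q(w_{ab})+q(-w_{ab})\big)^{m-1}$. These are $p$
pairs of symmetric polynomial maps of the stated degree.

Take a good choice and $j=r_a$. Then $\Delta\ne0$ and
$|\tilde r_b-r_b|\le m\gamma$. Within distance one of a node we have
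$|\lambda_j'|\le m^m$. Hence the numbers $\lambda_j(\tilde r_b)$ differ from the
indicators of $r_b=r_a$ by at most $1/(8R^2)$ in total. If $k\ge1$ indices have
rank $r_a$, then $D_l\neq0$ and (\ref{rank}) gives
\[
|U_l/D_l-z_a|\le\frac{k/(2R)+1/(4R)}{k-1/(8R^2)}\le\frac1R .\qedhere
\]
\end{proof}

The following facts are standard; see \cite{BPR}.

\begin{lem}[Symmetric functions of solutions]\label{l:sym}
Let $f_1,\dots,f_\mu$ be polynomials in $(\alpha,z)$ of total degree at most
four. For each $\alpha$, the system $(z^{(j)})^5=f_j(\alpha,z)$,
$j=1,\dots,\mu$, has exactly $5^\mu$ solutions in $\C^\mu$, counted with
multiplicity. A symmetric polynomial of degree $e$ in these solutions is a
polynomial of degree at most $e$ in $\alpha$.
\end{lem}

\begin{proof}
For each $\alpha$ the leading monomials are pairwise coprime, so the equations
form a Gr\"obner basis. The $5^\mu$ monomials with all exponents at most four
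form a basis of the quotient algebra. Replacing $(z^{(j)})^5$ by $f_j$ does not
raise the total degree in $(\alpha,z)$. Therefore the trace of multiplication by
a monomial of degree $e$ is a polynomial of degree at most $e$ in $\alpha$. By
Stickelberger's theorem, this trace is the sum of the monomial over the
solutions, with multiplicity. In characteristic zero such power sums generate
the graded algebra of symmetric polynomials in several vectors.
\end{proof}

Let $T(u)=\min(2u,2-2u)$ for $u\in\R$, and let $T^n$ be its $n$th iterate. Put
$\Theta=[1/4,3/4]$. In the next two lemmas $h=2^{-n}$. On $[0,1]$, the function
$T^n$ is linear between consecutive multiples of $h$, with slopes $\pm1/h$ in
alternation. We need the fact that Newman's lower bounds at the different
corners essentially add up.

\begin{lem}[Approximation of a sawtooth]\label{l:saw}
Let $n\ge C$ and $0<\eta\le16^{-n}$. If $r$ is a quotient of real polynomials of
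degree at most $d$ and $|r-T^n|\le\eta$ on $\Theta$, then
\[
d\ge c\,2^nn^{-1}\log^2(1/\eta).
\]
\end{lem}

\begin{proof}
If $d\ge\eta^{-1/2}$, then $d\ge2^n\eta^{-1/4}$ and we are done. Otherwise put
$\omega=6\sqrt\eta$ and $\rho=hr'$. The numerators of $\rho\pm1$ have degree at
most $2d$. So on each linear piece of $T^n$ in $\Theta$, the function $r-T^n$
has at most $2d+1$ intervals of monotonicity, and its total variation is at most
$2\eta(2d+1)\le\omega$.

Let $\theta_k$ be any of the $2^{n-1}-1$ corners in the interior of $\Theta$.
For a suitable sign $\sigma$,
\[
\int_0^1|\rho(\theta_k+hx)-\sigma|\,dx\le\omega,\qquad
\int_0^1|\rho(\theta_k-hx)+\sigma|\,dx\le\omega .
\]
In particular $\rho$ is not constant. Put $f=(\rho-1)/(\rho+1)$. Outside a set
of $x$ of measure at most $2\sqrt\omega$, both integrands are at most
$\sqrt\omega$. For such $x$, one of the numbers $|f(\theta_k\pm hx)|$ is at most
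$\sqrt\omega$ and the other is at least $1/\sqrt\omega$. Integrating over those
$x$ that exceed $\omega^{1/4}$ gives
\begin{equation}\label{newman}
\int_0^1\left|\log\left|\frac{f(\theta_k+hx)}{f(\theta_k-hx)}\right|\right|
\frac{dx}x\ge\Big(\frac14\log\frac1\omega-2\omega^{1/4}\Big)\log\frac1\omega
\ge c\log^2\frac1\eta .
\end{equation}
The function $f$ has at most $4d$ complex zeros and poles, counted with
multiplicity. If $\xi$ is one of them and $\zeta=|\xi-\theta_k|/h$, its
contribution to the left side of (\ref{newman}) is at most
\[
\int_0^1\log\left|\frac{x+\zeta}{x-\zeta}\right|\frac{dx}x\le\frac C{1+\zeta}.
\]
Indeed, the integral over $(0,\infty)$ is at most $\pi^2/2$, and for $\zeta\ge2$
the logarithm is at most $4x/\zeta$. The corners are $h$ apart, so the
contributions of one $\xi$ add up to at most $Cn$. Summing (\ref{newman}) over
$k$ gives $Cnd\ge c\,2^n\log^2(1/\eta)$.
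\end{proof}

\begin{lem}[A linear system for the sawtooth]\label{l:lp}
For each $n\ge1$ there is a system of at most $Cn$ inequalities in at most $Cn$
real unknowns $u_v$,
\begin{equation}\label{avg}
\sum_vp_{rv}(\theta)u_v-\sum_vq_{rv}(\theta)u_v\le b_r ,
\end{equation}
with two distinguished unknowns $u_\star,u_\circ$ and the following properties
for $\theta\in\Theta$.
\begin{enumerate}
\item[(i)] Each $(p_{rv})_v$ and each $(q_{rv})_v$ is a probability vector.
Their entries are $\theta$, $1-\theta$ or constants. These constants and the
$b_r$ lie in a finite set independent of $n$. Each row involves at most $C$
unknowns, and each unknown occurs in at most $C$ rows.
\item[(ii)] There is a solution with all $u_v\in[0,1]$.
\item[(iii)] If $u$ violates each row by at most $\delta$, then
$|u_\star-u_\circ-T^n(\theta)|\le Cn16^n\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
We begin with the following system, in which $j=1,\dots,n$:
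\begin{equation}\label{lp}
\begin{gathered}
y_j\le T(y_{j-1}),\qquad z_j\le T(z_{j-1}),\qquad 0\le z_0\le1,\\
4s_{j-1}=y_j+z_j+s_j,\quad s_n=0,\qquad 2t_j=t_{j-1},\quad t_0=y_0-z_0,\\
e=1,\qquad y_0=\theta e,\qquad w=\theta z_0,\qquad s_0+t_n\ge y_0+z_0-2w .
\end{gathered}
\end{equation}
Each equation, and each condition involving $T$, stands for two linear
inequalities.

Put $F_k=\sum_{j=1}^k4^{-j}T^j$ and $\psi(u)=u(1-u)$. The identity
$4\psi=T+\psi\circ T$ gives $F_n=\psi-4^{-n}\psi\circ T^n$. Hence on $[0,1]$ the
function $F_n$ is the piecewise linear interpolant of $\psi$ at the multiples of
$h$. We claim that
\begin{equation}\label{dual}
F_n(\theta)+F_n(z)+h(\theta-z)\le\theta+z-2\theta z\qquad(0\le z\le1),
\end{equation}
with equality at $z=h\lfloor\theta/h\rfloor$. By piecewise linearity in $z$ it
suffices to take $z$ a multiple of $h$. Then (\ref{dual}) reads
$F_n(\theta)\le\psi(\theta)+(\theta-z)(\theta-z-h)$. The right side is the line
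through the graph of $\psi$ at $z$ and $z+h$, so the claim follows from
concavity. Consequently $y_j=T^j(\theta)$ and
$z_j=T^j(h\lfloor\theta/h\rfloor)$ extend to a solution of (\ref{lp}), and all
its entries lie in $[0,1]$.

Suppose now that each inequality of (\ref{lp}) is violated by at most $\eta$.
Put $d_j=T(y_{j-1})-y_j\ge-\eta$. The Lipschitz constant of $F_k$ on $\R$ is at
most $1-2^{-k}$, so the difference quotients of $u+F_k(u)$ lie in $[2^{-k},2]$.
Since $4F_{k+1}=T+F_k\circ T$, telescoping gives
\[
F_n(y_0)-\sum_{j=1}^n4^{-j}y_j=\sum_{j=1}^n4^{-j}\sigma_jd_j,
\qquad 2^{-n}\le\sigma_j\le2 .
\]
The same formula holds for $z$. Up to errors $C\eta$ we have $y_0=\theta$,
$z_0\in[0,1]$, $w=\theta z_0$, $t_n=h(\theta-z_0)$ and
$s_0=\sum_j4^{-j}(y_j+z_j)$. By (\ref{dual}) and the last inequality of
(\ref{lp}), the two telescoped sums add up to at most $C\eta$. Their negative
terms add up to at least $-C\eta$. Therefore $|d_j|\le C8^n\eta$, and
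\begin{equation}\label{err}
|y_n-T^n(\theta)|\le C16^n\eta .
\end{equation}

To reach the form (\ref{avg}), give the $r$th inequality of (\ref{lp}) a new
unknown $o_r$, and replace each unknown $u$ in that inequality by $u-o_r$. Append
the equations $o_r=o_{r+1}$. The coefficients of every row now sum to zero.
Divide each row by the sum of its positive coefficients. The only rows that
involve $\theta$ have the form $\pm\big(u-\theta u'-(1-\theta)o_r\big)\le0$, so
(i) holds. Taking all $o_r=0$ gives (ii). If the new system is violated by at
most $\delta$, then subtracting $o_1$ from all unknowns satisfies (\ref{lp}) up
to $Cn\delta$. So (\ref{err}) gives (iii), with $u_\star=y_n$ and $u_\circ=o_1$.
\end{proof}

\subsection{LMI characterization}

The first theorem uses no system structure. Let $\mathbb S$ be the space of real
symmetric block diagonal matrices with given block sizes.

\begin{thm}\label{t:lmi}
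Let $F(\alpha):\R^k\to\mathbb S$ be a linear map that depends affinely on
$\alpha\in\Pi$. Put $\mu=k+\dim\mathbb S$ and let $0<\eps\le1/2$. Suppose that,
for each $\alpha\in\Pi$,
\begin{enumerate}
\item[(i)] $\|F(\alpha)x\|\le|x|/\eps$ for all $x$;
\item[(ii)] $F(\alpha)x\ge I$ for some $x$ with $|x|\le1/\eps$.
\end{enumerate}
Then there is a polynomial map $x(\alpha)$ of degree at most
$C^\mu\log^2(1/\eps)$ such that $F(\alpha)x(\alpha)>0$ on $\Pi$.
\end{thm}

\begin{proof}
Put $m=5^\mu$, and let $p$ be the length of the list in Lemma~\ref{l:list}. Note
that $p\le C^\mu$ and that $p$ does not depend on $R$.

\emph{Step 1: an algebraic approximate solution.} Use orthonormal coordinates
for $z=(x,Y)\in\R^k\times\mathbb S=\R^\mu$, and put
\[
E(\alpha,z)=F(\alpha)x-I-Y^2 .
\]
Then $\rho=\|E\|^2$ is a polynomial of total degree at most four in
$(\alpha,z)$. By (i) and (ii), for each $\alpha$ it has a real zero with
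$|z|\le\mu/\eps$. Let $\eta=(\eps/\mu)^6/(16p^2)$, and let $z^*$ be a real
global minimizer of the coercive function $\rho+\eta\sum_j(z^{(j)})^6$.
Comparison with the zero of $\rho$ gives
\begin{equation}\label{res}
\|E(\alpha,z^*)\|\le\frac1{4p}.
\end{equation}
The point $z^*$ solves
\begin{equation}\label{crit}
(z^{(j)})^5=-\frac1{6\eta}\,\frac{\partial\rho}{\partial z^{(j)}},
\qquad j=1,\dots,\mu .
\end{equation}
For complex $z$, the derivatives of the polynomial $\rho$ are bounded by
$C\mu\eps^{-2}(1+|z|)^3$. So all complex solutions of (\ref{crit}) satisfy
$|z|\le R_0:=(\mu/(\eps\eta))^C$.

\emph{Step 2: a list of rational candidates.} On the real ball of radius
$R_0+1$, the map $E(\alpha,\cdot)$ has Lipschitz constant at most
$R_1=1/\eps+2R_0+2$. Apply Lemma~\ref{l:list}, with $R=4pR_1$, to the $m$
solutions of (\ref{crit}). We have $\log R\le C\mu\log(1/\eps)$. By
Lemma~\ref{l:sym}, the maps $U_l$ and $D_l$ become polynomials in $\alpha$ of
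degree at most $C^\mu\log^2(1/\eps)$. Define the real polynomials
\[
(x_l,Y_l)=\re\big(U_l\overline{D_l}\big),\qquad d_l=|D_l|^2,\qquad
E_l=d_lF(\alpha)x_l-d_l^2I-Y_l^2 .
\]
For each $\alpha$ there is an $l$ for which $d_l>0$ and $(x_l,Y_l)/d_l$ is
within $1/R$ of the real point $z^*$. By (\ref{res}), this index satisfies
\begin{equation}\label{good}
d_l>0,\qquad\|E_l\|\le\frac{d_l^2}{2p}.
\end{equation}

\emph{Step 3: merging the list.} For $\kappa>0$ put
\[
\hat x(\alpha)=\sum_{l=1}^p\frac{d_l^3\,x_l}{\|E_l\|^2+\kappa},\qquad
c_l(\alpha)=\frac{d_l^2\big(d_l^2-\|E_l\|\big)}{\|E_l\|^2+\kappa}.
\]
Since $Y_l^2\ge0$, we have $F(\alpha)\hat x\ge\big(\sum_lc_l\big)I$. Every $c_l$
is at least $-1$, because its numerator can be negative only when
$d_l^2<\|E_l\|$. If (\ref{good}) holds, then
\[
c_l\ge\frac{d_l^4/2}{d_l^4/(4p^2)+\kappa},
\]
which exceeds $p$ for small $\kappa$. The relatively open sets
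$\{\alpha:\max_lc_l>p\}$ thus cover $\Pi$, and they increase as $\kappa$
decreases. By compactness one of them equals $\Pi$. For this $\kappa$ we have
$\sum_lc_l>0$ on $\Pi$. The polynomial map
$x=\hat x\prod_l(\|E_l\|^2+\kappa)$ is the required solution. Its degree exceeds
the bound of Step 2 by a factor of at most $Cp$.
\end{proof}

An LMI with a constant term is covered by multiplying that term by a new
positive unknown. The solution is then rational, with this unknown as its
denominator.

\subsection{Stability problem}

In this subsection the systems are uncontrolled: $s_i=1$, $B_i=0$, $K_i=0$,
$\Lambda_i=1$, $\Gamma_i=0$, $Q_i=I$ and $R_i=1$. A \emph{quadratic Lyapunov
function} is a function $V=x^TX(\alpha)x$ of the full state such that, for all
$\alpha\in\Pi$, we have $X(\alpha)>0$, and $\dot V<0$ whenever $x\ne0$ and
$|g_{ij}|\le|W_{ij}x_j|$ on all links. The matrix $X$ need not be block
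diagonal, and no multipliers enter the definition.

\begin{thm}\label{t:stab}
There are positive absolute constants $\beta_0,N_0,c_0,C_0$ such that the
following holds for all $N\ge N_0$ and $0<\eps\le2^{-C_0N}$. There is a system
(\ref{sys}) with $N$ subsystems, $L=2$, local size at most $\beta_0$ and margin
$\eps$, for which every quadratic Lyapunov function with polynomial or rational
$X(\alpha)$ has degree at least
\[
2^{c_0N}\log^2(1/\eps).
\]
\end{thm}

\begin{proof}
Put $\theta=(\alpha_1+3\alpha_2)/4\in\Theta$. Take the system (\ref{avg}) for
some $n$, let $\delta>0$ be small, and put $\kappa=\delta^2/8$. Fix an absolute
constant $\sigma>0$ such that every nonzero weight $p_{rv}$ or $q_{rv}$ is at
least $\sigma^2$ on $\Theta$. For a link $e$ from $j$ to $i$, we call
$W_ex=W_{ij}x_j$ its output and $g_e=g_{ij}$ its input.

\emph{Step 1: the network.} There are four kinds of subsystems.
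\begin{itemize}
\item A \emph{weight} $\mathcal H_w$, for $w\ge\sigma^2$, has one input $g$ and
one output $y$:
\[
\dot\xi_1=-\sigma\xi_1+w\xi_2,\qquad
\dot\xi_2=-\xi_1-\sigma\xi_2+2\sigma g,\qquad y=\xi_1 .
\]
Its transfer function is $2\sigma w/((s+\sigma)^2+w)$. At $s=\mathrm i\omega$
the denominator has squared modulus $(\omega^2-w+\sigma^2)^2+4\sigma^2w$, so the
$H_\infty$ norm is $\sqrt w$.
\item A \emph{row} $\mathcal C_r$ has a scalar state, which is the output on
each outgoing link:
\[
\dot\xi=-a_r\xi+\sum_{e\ \mathrm{in}}g_e,\qquad
a_r=\exp\big((\delta b_r+\delta^2)/2\big).
\]
\item A \emph{variable} $\mathcal V_v$ has one state $\xi_{ef}$ for each
incoming link $e$ and outgoing link $f$. The input $g_e$ has one entry for each
$f$, and $\dot\xi_{ef}=-\xi_{ef}+(g_e)_f$. The output on $f$ is the vector
$(\xi_{ef})_e$.
\item A \emph{probe} $\mathcal P_v$ has one input and one output:
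\[
\dot\xi_1=-\xi_1+\sqrt2\,\xi_2,\qquad\kappa\dot\xi_2=-\xi_2+g,\qquad
y=(1-\kappa)(\sqrt2\,\xi_1-\xi_2).
\]
Its transfer function is $(1-\kappa)(1-s)/((1+s)(1+\kappa s))$, which has norm
$1-\kappa$.
\end{itemize}
Take a row for each inequality of (\ref{avg}), and a variable and a probe for
each unknown. For each nonzero $q_{rv}$, each nonzero $p_{rv}$ and each $v$,
respectively, insert the links
\[
\mathcal V_v\to\mathcal H_{q_{rv}}\to\mathcal C_r,\qquad
\mathcal C_r\to\mathcal H_{p_{rv}}\to\mathcal V_v,\qquad
\mathcal V_v\to\mathcal P_v\to\mathcal V_v ,
\]
using a separate weight subsystem each time. By Lemma~\ref{l:lp}(i), the result
has the form (\ref{sys}), with at most $Cn$ subsystems and bounded local size.

\emph{Step 2: the margin is at least $\delta^C$.} Fix $\theta$, take $u$ from
Lemma~\ref{l:lp}(ii), and put $\tau_v=\exp(\delta u_v)$. By Hoeffding's lemma, a
random variable $U\in[0,1]$ satisfies
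$\mathbb E\exp(\pm\delta U)\le\exp(\pm\delta\,\mathbb EU+\delta^2/8)$. Hence
\[
\Big(\sum_vp_{rv}\tau_v\Big)\Big(\sum_vq_{rv}/\tau_v\Big)
\le\exp(\delta b_r+\delta^2/4).
\]
Assign the multipliers $\tau_e$ as follows:
\[
\begin{array}{ll}
\tau_v\exp(\kappa)\ \text{ on links into }\mathcal V_v,&
\tau_v\exp(-\kappa)\ \text{ on links out of }\mathcal V_v,\\[1ex]
p_{rv}\tau_v\exp(2\kappa)\ \text{ on }\mathcal C_r\to\mathcal H_{p_{rv}},\quad&
\tau_v\exp(-2\kappa)/q_{rv}\ \text{ on }\mathcal H_{q_{rv}}\to\mathcal C_r .
\end{array}
\]
Scale the input and output of each link by $\sqrt{\tau_e}$. The squared
$H_\infty$ norm of a subsystem becomes $\exp(-\kappa)$ for a weight,
$\exp(-2\kappa)$ for a variable, and $(1-\kappa)^2\exp(2\kappa)$ for a probe.
For a row it is
\[
a_r^{-2}\Big(\sum_{e\ \mathrm{out}}\tau_e\Big)
\Big(\sum_{e\ \mathrm{in}}\tau_e^{-1}\Big)\le\exp(-2\kappa).
\]
All four values are at most $1-\kappa^2/2$, and all state matrices are Hurwitz.
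By the strict bounded real lemma, each subsystem has a function
$V_i=x_i^TX_ix_i$ with $X_i>0$ for which the form
\begin{equation}\label{diss}
\dot V_i+\sum_{e\ \mathrm{out}}\tau_e|W_ex|^2
-\sum_{e\ \mathrm{in}}\tau_e|g_e|^2
\end{equation}
is negative definite.

We need this uniformly in $n$. There are finitely many shapes of subsystem. For
each shape and each $\kappa$, let $w$ range over $[\sigma^2,1]$, and let $a_r$
and the multipliers range over $[1/C,C]$, subject to the squared scaled norm
being at most $1-\kappa^2/2$. This is a compact set. Let $\Psi(\kappa)$ be the
infimum of the numbers $t\ge1$ such that every point of these sets admits
$I/t\le X_i\le tI$ with the matrix of (\ref{diss}) at most $-I/t$. It is finite
by compactness, and it does not depend on $n$. By the Tarski--Seidenberg
theorem $\Psi$ is semialgebraic. A semialgebraic function of one variable grows
at most polynomially \cite[Section~2.6]{BCR}, so $\Psi(\kappa)<\kappa^{-C}$ for
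small $\kappa$. Multiply all $X_i$ and $\tau_e$ by $2\kappa^{-C}$ and take
$S_i=2$. Then $M_i\le-I$. The data have norm at most $C/\kappa$, so the system
has margin $\delta^{C_1}$ for an absolute constant $C_1$ and all $\delta\le c$.

\emph{Step 3: every Lyapunov function has multipliers.} Let $V$ be a quadratic
Lyapunov function of degree at most $d$. The set of admissible pairs
$(x,\dot x)$ is invariant under changing the sign of one whole subsystem. It is
also invariant under changing the sign of one state of a variable subsystem.
Averaging over these symmetries does not raise the degree. So we may assume
that $V=\sum_iV_i(x_i)$, with $V_i$ diagonal on the variable subsystems.

Fix $\theta$, and let $\zeta$ collect the state and the inputs of subsystem $i$.
We claim that for any $\zeta',\zeta''$ there is a $\zeta$ with
\[
\dot V_i(\zeta)\ge\dot V_i(\zeta')+\dot V_i(\zeta''),
\]
such that the squared norm of each input and each output at $\zeta$ is the sum
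of its values at $\zeta'$ and $\zeta''$.

For rows and variables, take $\zeta=\sqrt{(\zeta')^2+(\zeta'')^2}$ entrywise.
The cross terms of $\dot V_i$ have nonnegative coefficients, so the
Cauchy--Schwarz inequality proves the claim. For weights and probes, use
coordinates $(g,y,z)$, where $z$ completes $y$ to coordinates of the state. The
coefficient of $z^2$ in $\dot V_i$ is negative, since $V$ is a Lyapunov function.
Thus $\max_z\dot V_i$ is a quadratic form in $(g,y)$. Prescribe $|g|$ and $|y|$
as required, and choose the sign of $gy$ so that the cross term is nonnegative.
The Cauchy--Schwarz inequality again proves the claim.

Consider all vectors $\big(\dot V,(|W_ex|^2-|g_e|^2)_e\big)$, with $x$ and $g$
unrestricted, together with all entrywise smaller vectors. By the claim they
form a convex cone. It does not meet the open positive orthant. Separation
gives nonnegative numbers $\tau_0,\tau_e$, not all zero, with
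\[
\tau_0\dot V+\sum_e\tau_e\big(|W_ex|^2-|g_e|^2\big)\le0\qquad\text{for all }x,g.
\]
Taking $g=0$ shows that $\tau_0>0$, and we normalize $\tau_0=1$. Restricting to
one subsystem shows that each form (\ref{diss}) is nonpositive. Moreover
$\tau_e>0$ for every link. Otherwise, at a suitable state, (\ref{diss}) would be
a nonconstant affine function of $g_e$. We need no regularity of the $\tau_e$ in
$\theta$.

\emph{Step 4: the multipliers solve the linear system.} Evaluate (\ref{diss}) at
an equilibrium of $\mathcal V_v$ in which only $\xi_{ef}$ is nonzero. This gives
$\tau_f\le\tau_e$. Let $\tau_v$ now denote the largest outgoing multiplier of
$\mathcal V_v$, so that every incoming one is at least $\tau_v$.

For a weight, averaging (\ref{diss}) over a steady state at the peak frequency
gives $w\tau_{\mathrm{out}}\le\tau_{\mathrm{in}}$. For a row, the equilibrium
with $g_e=1/\tau_e$ gives
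$(\sum_{\mathrm{out}}\tau_e)(\sum_{\mathrm{in}}\tau_e^{-1})\le a_r^2$. Together
these imply
\[
\Big(\sum_vp_{rv}\tau_v\Big)\Big(\sum_vq_{rv}/\tau_v\Big)
\le\exp(\delta b_r+\delta^2).
\]
By Jensen's inequality, $u_v=\delta^{-1}\log\tau_v$ violates each row of
(\ref{avg}) by at most $\delta$. Lemma~\ref{l:lp}(iii) yields
\begin{equation}\label{pin}
\big|\delta^{-1}\log(\tau_\star/\tau_\circ)-T^n(\theta)\big|\le Cn16^n\delta .
\end{equation}

\emph{Step 5: the Lyapunov function reveals the multipliers.} By the choice of
$\tau_v$, the term of $V$ that belongs to the probe $\mathcal P_v$ has
derivative at most $\tau_v(g^2-y^2)$. Let $P_v(\theta)$ be the value of this
term at the state $(1,\sqrt2)$.

The trajectory $\xi(t)=(1,\sqrt2)\exp(t)$, $t\le0$, has $y=0$ and
$\int g^2\,dt=(1+\kappa)^2$. Along the free response from $(1,\sqrt2)$, the
identity $\frac d{dt}\xi_1^2=\xi_2^2-(\sqrt2\,\xi_1-\xi_2)^2$ gives
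$\int y^2\,dt\ge(1-\kappa)^2$. Integrating along the two trajectories, we obtain
\[
(1-\kappa)^2\tau_v\le P_v(\theta)\le(1+\kappa)^2\tau_v .
\]
The function $r=(P_\star-P_\circ)/(\delta P_\circ)$ is a quotient of polynomials
of degree at most $d$ in $\theta$. Suppose that $\delta\le2^{-C_2n}$, where
$C_2$ is a large absolute constant. Then (\ref{pin}) and $\kappa=\delta^2/8$ give
\[
|r-T^n|\le Cn16^n\delta\le\sqrt\delta\le16^{-n}\qquad\text{on }\Theta .
\]
For large $n$, Lemma~\ref{l:saw} yields $d\ge c\,2^nn^{-1}\log^2(1/\delta)$.

Finally, take $n=\lfloor N/C\rfloor$ so that the network has at most $N$
subsystems, and complete it with isolated subsystems $\dot\xi=-\xi$. Take
$\delta=\eps^{1/C_1}$. The conditions on $n$ and $\delta$ hold when $N_0$ and
$C_0$ are large, and the bound on $d$ takes the stated form.
\end{proof}

\subsection{Reliable guaranteed cost control}

We return to the closed loop with failures and combine the two theorems.

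\begin{thm}\label{t:main}
Let Assumptions \ref{a:1} and \ref{a:2} hold.
\begin{enumerate}
\item[(i)] Every system with $N$ subsystems and margin $\eps$ has a certificate
of degree at most $2^{C_\beta N}\log^2(1/\eps)$, whatever the value of $L$. If
the pointwise solutions in Definition~\ref{d:margin} satisfy
$\sum_i\tr X_i\le\bar J$ for a constant $\bar J$, the certificate can be chosen
with $\sum_i\tr X_i(\alpha)<\bar J+\eps$ on $\Pi$.
\item[(ii)] For $\beta\ge\beta_0$, $N\ge N_0$ and $0<\eps\le2^{-C_0N}$,
\[
2^{c_0N}\log^2(1/\eps)\ \le\ D_\beta(N,\eps)\ \le\ 2^{C_\beta N}\log^2(1/\eps).
\]
The lower bound already holds for systems with two vertices.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The traces add up to at most $N\beta/\eps$, so we may assume that
$\bar J\le N\beta/\eps$. Introduce an unknown $\nu$, and let $M_i^\nu$ be $M_i$
with $Q_i,R_i$ replaced by $\nu Q_i,\nu R_i$. Let $F(\alpha)$ send
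$(\nu,X_i,S_i,\tau_{ij})$ to the block diagonal matrix with blocks
\[
\nu,\qquad X_i,\qquad S_i,\qquad\tau_{ij},\qquad-M_i^\nu(\alpha),\qquad
\nu(\bar J+\eps)-\sum_i\tr X_i .
\]
This map is linear in the unknowns and affine in $\alpha$. By
Assumption~\ref{a:2}, we have $\mu\le C_\beta N$. A pointwise solution with
$\nu=1$ makes every block at least $\eps I$. After dividing it by $\eps$, the
hypotheses of Theorem~\ref{t:lmi} hold with $(\eps/N)^{C_\beta}$ in place of
$\eps$. We obtain a polynomial solution of degree at most
$2^{C_\beta N}\log^2(1/\eps)$. Dividing it by $\nu(\alpha)>0$ gives the
certificate.

(ii) The upper bound is (i). A certificate for the system of
Theorem~\ref{t:stab} provides the quadratic Lyapunov function
$\sum_ix_i^TX_i(\alpha)x_i$, which gives the lower bound.
\end{proof}

If the initial state has second moment matrix $I$, the certificate in (i) bounds
the mean cost by $\bar J+\eps$, for all parameters, interconnections and
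failures. Its numerators $\nu(\alpha)X_i(\alpha)$ define a separable Lyapunov
function that is polynomial in $\alpha$. They can be made homogeneous by using
$\sum_k\alpha_k=1$.

\section{Conclusions}

For polytopic interconnected systems of bounded local size, the worst-case
degree of a reliable guaranteed cost certificate is
$2^{\Theta(N)}\log^2(1/\eps)$ in the range of Theorem~\ref{t:main}(ii). For a
fixed network, rational dependence on the parameters is thus very efficient:
large degrees $d$ reach margins that are exponentially small in $\sqrt d$, for
any number of vertices. For growing networks, no degree polynomial in $N$ and
$\log(1/\eps)$ is enough, even for stability with one scalar parameter. This
separates norm-bounded interconnections from known linear ones, for which the
bounds of \cite{CGTV,HAPL} apply.

The constants in the two exponents are not matched, and the lower bound is a
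worst case that particular networks may avoid. The results concern the degree of
the Lyapunov matrices and multipliers for given gains. They do not bound the
order of a relaxation used to verify positivity on the simplex, and they do not
make the search for constant gains convex.

\end{document}
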